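\documentclass{article}

\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\USW}{\mathrm{USW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CAR}{\mathrm{CAR}}
\newcommand{\PoC}{\mathrm{PoC}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{The Utilitarian Price of Cardinality:\\ A Short Proof by Random Reassignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $m$ indivisible goods are divided among $n$ agents with additive, normalized utilities, and that no agent may receive more than $k\geq m/n$ goods. Lam, Li and Sun~\cite{LLS25} proved that this constraint reduces the optimal utilitarian welfare by a factor of at most $\frac12\bigl(1+\sqrt{1+(m-1)/k}\bigr)$. They also showed that this bound is attained when the square root is an integer, and that it is always within an additive $1$ of the worst case. We give a short, self-contained proof of their theorem. The upper bound follows from one random reassignment and the two-term AM--GM inequality, and our lower bound narrows the additive gap to less than $\frac12$. The same reassignment determines the worst case exactly for all $m\leq kn$. We also give a short proof of their utilitarian result for two agents and several categories of goods.
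\end{abstract}

\section{Introduction}

One of the easiest ways to keep an allocation of indivisible goods even-handed is to cap the number of items that any one agent may take. A library limits the number of books per reader, and a school limits the number of electives per student. Such a \emph{cardinality constraint} can be enforced without knowing anyone's preferences, but it may keep items away from the agents who value them most.

Lam, Li and Sun~\cite{LLS25} measured this effect by the \emph{price of cardinality}, the largest possible ratio between the optimal welfare without the cap and the optimal welfare with it. Their main theorem concerns utilitarian welfare, with $n$ agents having additive, normalized utilities, $m$ items, and a cap $k\geq m/n$. It identifies the price with
\begin{equation}\label{eq:rho}
\rho\coloneqq\frac12\left(1+\sqrt{1+\frac{m-1}{k}}\right)
\end{equation}
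in the following sense, which they spell out after their Theorem~1:
\begin{itemize}
\item the price is always at most $\rho$;
\item it equals $\rho$ if $m=k(c^2-1)+1$ for an integer $c\geq2$;
\item it is at least $\rho-1$ otherwise.
\end{itemize}

Most of the work lies in the upper bound. Their proof modifies the utilities, fixes a tie-breaking rule, and analyzes a greedy reassignment of items round by round. It branches into five cases, which are settled by differentiating rational functions. Since the answer is just the root of a quadratic, it is natural to ask:

\begin{quote}
\emph{Is there one direct argument that gives the sharp bound $\rho$ for all instances at once?}
\end{quote}

\subsection{Our Contribution}

We give such an argument. It uses no result from~\cite{LLS25} or from the rest of the literature.

\paragraph{Single category.}
For additive, normalized utilities and all $m\leq kn$, we prove that the utilitarian price of cardinality lies between $\frac12\lfloor2\rho\rfloor$ and $\rho$ (Theorem~\ref{thm:main}). This contains all three statements above, with $\rho-1$ improved to $\rho-\frac12$.

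The idea is to start from an optimal allocation and move the excess items to the vacant places \emph{at random}. In expectation, every moved item is then valued by one and the same normalized utility function, namely the average over the vacant places. If we measure all utilities relative to this function, the optimal welfare and the expected welfare can be compared term by term. No modified instance, tie-breaking rule, greedy analysis or calculus is needed, and the five cases become one computation.

With a few more lines, the same reassignment gives the exact price for all $m\leq kn$ (Theorem~\ref{thm:exact}), closing the additive gap left in~\cite{LLS25}.

\paragraph{Multiple categories.}
The other long proof in~\cite{LLS25} concerns two agents and $h\geq2$ categories, where category $j$ has $m_j$ items and a cap $k_j$ with $m_j/2\leq k_j\leq m_j$. There the utilitarian price is $2/(r_1+r_2)$, where $r_1$ and $r_2$ are the two smallest ratios $k_j/m_j$. We replace the chain of instance reductions in that proof by a direct estimate (Theorem~\ref{thm:multi}). The remaining theorems of~\cite{LLS25}, including the egalitarian ones, already have short proofs, and we do not revisit them.

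\subsection{Related Work}

The price of fairness goes back to Bertsimas et al.~\cite{BFT11} and Caragiannis et al.~\cite{CKKK12}, and Kurz~\cite{Kur14} studied its dependence on the number of items. Bei et al.~\cite{BLMS21} showed that the price of \emph{balancedness}, which asks that bundle sizes differ by at most one, is $\Theta(\sqrt n)$ in general and $4/3$ for two agents. The existence of fair allocations with restricted bundle sizes is a separate line of research; see Biswas and Barman~\cite{BB18}, Cookson et al.~\cite{CdRDS26}, and the survey by Suksompong~\cite{Suk21}.

The closest work is that of Lam, Li and Sun~\cite{LLS25}, which contains the only earlier proof of the bound $\rho$ that we know of.\footnote{Statements in~\cite{LLS25} and~\cite{BLMS21} are cited by their numbers in the arXiv versions.} Our lower-bound instances are theirs, up to the choice of block sizes. So is the plan of trimming each large bundle to $k$ items and passing the rest to agents with room to spare. Our Lemma~\ref{lem:random} is modeled on their Lemma~4, which measures utilities against a single agent singled out by the greedy procedure. What we add is the replacement of that agent by an average, which reduces the lemma to linearity of expectation, and the estimate in Lemma~\ref{lem:upper}, which replaces their Lemmas~3 and~5.

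Two arguments of Bei et al.\ are also close to ours. They use a random round-robin order to secure expected welfare at least $1$~\cite[Lemma~3.6]{BLMS21}. For two agents, they write the optimal welfare as $1$ plus a sum of utility differences and bound the fraction of that sum which is lost~\cite[Theorem~4.2]{BLMS21}. Our proof of Theorem~\ref{thm:multi} applies the latter idea category by category.

\section{Preliminaries}

Let $N=\{1,\dots,n\}$ be the set of agents and $M=\{g_1,\dots,g_m\}$ the set of items. Agent $i$ has a utility function $u_i\colon 2^M\to\mathbb{R}_{\geq0}$. All utility functions are \emph{additive}, so that $u_i(X)=\sum_{g\in X}u_i(g)$, and \emph{normalized}, so that $u_i(M)=1$. An \emph{allocation} $\cA=(A_1,\dots,A_n)$ splits $M$ into $n$ possibly empty bundles, and its \emph{utilitarian social welfare} is $\USW(\cA)=\sum_{i\in N}u_i(A_i)$. By additivity, an allocation maximizes welfare exactly when every item goes to an agent who values it most.

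The items are divided into nonempty \emph{categories} $C_1,\dots,C_h$. Category $C_j$ has $m_j$ items and a positive integer cap $k_j$. Following~\cite{LLS25}, we call $\cA$ \emph{cardinal} if $|A_i\cap C_j|\leq k_j$ for all $i$ and $j$. We assume $m_j\leq k_jn$ for all $j$, which is the condition for a cardinal allocation to exist. If $h=1$, we write $k$ for $k_1$.

\begin{definition}
For an instance $I$, let $\OPT(I)$ be the maximum welfare of an allocation, and let $\CAR(I)$ be the maximum welfare of a cardinal allocation. For fixed agents, categories and caps, the \emph{utilitarian price of cardinality} is
\[
\PoC\coloneqq\sup_I\frac{\OPT(I)}{\CAR(I)},
\]
where the supremum ranges over all choices of additive, normalized utility functions.
\end{definition}

\section{Single Category}

In this section $h=1$. The number $\rho$ from~\eqref{eq:rho} satisfies
\begin{equation}\label{eq:quadratic}
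\rho\geq1\qquad\text{and}\qquad\frac{m-1}{4k\rho}=\rho-1,
\end{equation}
because $(2\rho-1)^2=1+\frac{m-1}{k}$.

\subsection{Utilitarian Social Welfare}

\begin{theorem}\label{thm:main}
For a single category and all positive integers $n,m,k$ with $m\leq kn$,
\[
\tfrac12\lfloor2\rho\rfloor\leq\PoC\leq\rho.
\]
In particular, $\PoC>\rho-\frac12$, and $\PoC=\rho$ whenever $m=k(c^2-1)+1$ for a positive integer $c$.
\end{theorem}

\begin{proof}
The two inequalities are Lemmas~\ref{lem:lower} and~\ref{lem:upper} below. If $m=k(c^2-1)+1$, then $2\rho=c+1$ is an integer and the two bounds meet.
\end{proof}

We start with the lower bound, using the construction of~\cite[Lemma~1]{LLS25}. Call a list of integers $(b_1,\dots,b_t)$, with $t\geq0$, \emph{admissible} if every $b_i\geq k$ and $\sum_ib_i\leq m-1$.

\begin{lemma}\label{lem:lower}
Every admissible list satisfies $\PoC\geq\frac{1+t}{1+\sum_ik/b_i}$. Consequently, $\PoC\geq\frac12\lfloor2\rho\rfloor$.
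\end{lemma}

\begin{proof}
Since $kt\leq m-1<kn$, we have $t<n$. Choose disjoint sets $B_1,\dots,B_t\subseteq M\setminus\{g_m\}$ with $|B_i|=b_i$. Each agent $i\leq t$ values every item of $B_i$ at $1/b_i$, each agent $i>t$ values $g_m$ at $1$, and all other utilities are zero. Then $\OPT(I)=1+t$. In a cardinal allocation, agent $i\leq t$ gets utility at most $k/b_i$, and the agents $i>t$ together get at most $1$. This proves the first claim.

For the second, let $c=\lfloor2\rho\rfloor-1=\bigl\lfloor\sqrt{1+(m-1)/k}\bigr\rfloor\geq1$. Take $t=c-1$ and every $b_i=k(c+1)$. This list is admissible because $k(c^2-1)\leq m-1$, and it gives
\[
\PoC\geq\frac{c}{1+\frac{c-1}{c+1}}=\frac{c+1}{2}=\tfrac12\lfloor2\rho\rfloor.\qedhere
\]
\end{proof}

We turn to the upper bound. Fix an instance $I$ and any allocation $\cA^*=(A^*_1,\dots,A^*_n)$ of maximum welfare. If $\cA^*$ is cardinal, then $\OPT(I)=\CAR(I)$ and there is nothing to prove, so assume that it is not. Put
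\[
a_i\coloneqq|A^*_i|\qquad\text{and}\qquad q_i\coloneqq\frac{k}{\max\{a_i,k\}}.
\]
Thus $q_i$ is the fraction of her bundle that agent $i$ is allowed to keep.

\begin{lemma}\label{lem:random}
There is an additive, normalized utility function $v$ such that the numbers $d_i\coloneqq u_i(A^*_i)-v(A^*_i)$ are nonnegative and satisfy
\[
\OPT(I)=1+\sum_{i\in N}d_i\qquad\text{and}\qquad\CAR(I)\geq1+\sum_{i\in N}q_id_i.
\]
\end{lemma}

\begin{proof}
Say that an agent with $a_i<k$ owns $k-a_i$ vacant \emph{slots}, and that an agent with $a_i>k$ has an \emph{excess} of $a_i-k$. The total excess is positive, and the number of slots minus the total excess is $kn-m\geq0$. We can therefore run the following procedure.
\begin{itemize}
\item Step 1: Each agent with $a_i>k$ keeps a uniformly random set of $k$ items from her bundle and releases the rest. All other agents keep their bundles.
\item Step 2: The released items are sent to the slots by a uniformly random injection, and each goes to the owner of its slot.
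\end{itemize}
Every outcome is a cardinal allocation.

Let $v$ be the average, over all slots, of the utility function of the slot's owner. It is additive and normalized, so $\sum_iv(A^*_i)=1$, which gives the formula for $\OPT(I)$. No agent values an item of $A^*_i$ more than agent $i$ does, so $d_i\geq0$.

An item $g\in A^*_i$ is kept with probability $q_i$. Given any outcome of Step~1 in which $g$ is released, it lands in a uniformly random slot, and its expected utility to its recipient is $v(g)$. The expected welfare is therefore
\[
\sum_{i\in N}\bigl(q_i\,u_i(A^*_i)+(1-q_i)\,v(A^*_i)\bigr)=1+\sum_{i\in N}q_id_i,
\]
and some outcome has at least this welfare.
\end{proof}

\begin{lemma}\label{lem:upper}
$\OPT(I)\leq\rho\cdot\CAR(I)$.
\end{lemma}

\begin{proof}
Take $v$ and $d_i$ from Lemma~\ref{lem:random}. We have $u_i(A^*_i)\leq1$, and also $a_iv(A^*_i)\geq v(A^*_i)$, since both sides vanish when $a_i=0$. Hence
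\begin{equation}\label{eq:budget}
\sum_{i\in N}a_id_i\leq\sum_{i\in N}\bigl(a_i-v(A^*_i)\bigr)=m-1.
\end{equation}
Moreover, every agent $i$ satisfies
\begin{equation}\label{eq:amgm}
1\leq\rho q_i+\frac{a_i}{4k\rho}.
\end{equation}
Indeed, if $a_i\leq k$, the first term is $\rho\geq1$. If $a_i>k$, the two terms have product $\frac14$, so their sum is at least $1$ by the AM--GM inequality.

Multiply~\eqref{eq:amgm} by $d_i\geq0$ and sum over $i$. Using~\eqref{eq:budget} and then~\eqref{eq:quadratic}, we obtain
\[
\OPT(I)=1+\sum_{i\in N}d_i
\leq1+\rho\sum_{i\in N}q_id_i+\frac{m-1}{4k\rho}
=\rho\Bigl(1+\sum_{i\in N}q_id_i\Bigr)
\leq\rho\cdot\CAR(I).\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. It also shows that the two-step procedure has expected welfare at least $\OPT(I)/\rho$, even though it never consults the utilities once $\cA^*$ is given.

\subsection{The Exact Price}

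Theorem~\ref{thm:main} leaves a gap when $2\rho$ is not an integer. Lemma~\ref{lem:random} is strong enough to close it: one of the instances of Lemma~\ref{lem:lower} is always a worst case.

\begin{theorem}\label{thm:exact}
For a single category and all positive integers $n,m,k$ with $m\leq kn$,
\[
\PoC=\max_{(b_1,\dots,b_t)\ \mathrm{admissible}}\ \frac{1+t}{1+\sum_{i=1}^tk/b_i}.
\]
For each fixed $t$ with $1\leq t\leq\frac{m-1}{k}$, a best list is obtained by splitting $m-1$ into $t$ integers that differ by at most one.
\end{theorem}

\begin{proof}
Let $P$ be the maximum. The empty list shows that $P\geq1$, and Lemma~\ref{lem:lower} gives $\PoC\geq P$.

For the reverse inequality, we may again assume that $\cA^*$ is not cardinal, and we keep the notation of Lemma~\ref{lem:random}. Put $w_i\coloneqq\max\{1-Pq_i,0\}$, and let $j$ minimize $w_j$ among the agents with $A^*_j\neq\emptyset$. The numbers $v(A^*_i)$ sum to $1$ over these agents, so $\sum_iw_iv(A^*_i)\geq w_j$. Since $0\leq d_i\leq1-v(A^*_i)$, Lemma~\ref{lem:random} gives
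\begin{align*}
\OPT(I)-P\cdot\CAR(I)
&\leq1-P+\sum_{i\in N}(1-Pq_i)\,d_i\\
&\leq1-P+\sum_{i\in N}w_i\bigl(1-v(A^*_i)\bigr)
\leq1-P+\sum_{i\neq j}w_i.
\end{align*}
Let $T=\{i\neq j:w_i>0\}$. Each $i\in T$ has $q_i<1$, so $a_i>k$ and $q_i=k/a_i$. Also $\sum_{i\in T}a_i\leq m-a_j\leq m-1$, so the list $(a_i)_{i\in T}$ is admissible. The last expression in the display equals $1+|T|-P\bigl(1+\sum_{i\in T}k/a_i\bigr)$, which is at most $0$ by the definition of $P$.

Finally, fix $t$. If the entries of an admissible list sum to less than $m-1$, we can increase one of them by $1$. If two entries differ by at least two, we can move a unit from the larger to the smaller. Either change preserves admissibility and strictly decreases $\sum_i1/b_i$, which proves the last claim.
\end{proof}

For example, $m=50$ and $k=5$ give $\PoC=\frac{360}{169}\approx2.130$ for every $n\geq10$, attained by the list $(24,25)$, whereas $\rho\approx2.143$. Thus the equality $\PoC=\rho$ does not extend to all $m$ and $k$.

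\section{Multiple Categories}

With two agents, a released item has only one possible recipient, so no averaging is needed. Working with utility differences then gives a direct proof of~\cite[Theorem~3]{LLS25}. We assume $k_j\leq m_j$ for all $j$, since a larger cap can be lowered to $m_j$ without changing which allocations are cardinal. Write $r_j\coloneqq k_j/m_j$, and number the categories so that $r_1\leq\dots\leq r_h$.

\begin{theorem}[Lam, Li and Sun]\label{thm:multi}
If $n=2$, $h\geq2$, and $m_j/2\leq k_j\leq m_j$ for all $j$, then $\PoC=\frac{2}{r_1+r_2}$.
\end{theorem}

\begin{proof}
For the upper bound, let $\cA^*$ maximize welfare in an instance $I$, and put $\delta(X)\coloneqq\sum_{g\in X}|u_1(g)-u_2(g)|$. Each item is held by an agent who values it most, so $\OPT(I)=u_2(M)+\delta(A^*_1)=u_1(M)+\delta(A^*_2)$. As $\OPT(I)\leq2$, it follows that
\[
\delta(A^*_1)=\delta(A^*_2)=\OPT(I)-1\leq\tfrac12\OPT(I).
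\]

In each category $C_j$, at most one agent holds more than $k_j$ items, because $m_j\leq2k_j$. If agent $i$ does, let her keep the $k_j$ of them with the largest $\delta$ and hand over the rest. The other agent then holds $m_j-k_j\leq k_j$ items of $C_j$, so the final allocation is cardinal. Agent $i$ keeps at least a fraction $k_j/|A^*_i\cap C_j|\geq r_j$ of $\delta(A^*_i\cap C_j)$, so this transfer lowers the welfare by at most $(1-r_j)\,\delta(A^*_i\cap C_j)$.

Name the agents so that agent~$2$ hands over nothing in $C_1$. The total loss is then at most
\[
(1-r_1)\,\delta(A^*_1)+(1-r_2)\,\delta(A^*_2)\leq\Bigl(1-\frac{r_1+r_2}{2}\Bigr)\OPT(I),
\]
and hence $\CAR(I)\geq\frac{r_1+r_2}{2}\,\OPT(I)$.

For the lower bound, we use the instance from~\cite{LLS25}, in which agent $i\in\{1,2\}$ spreads her utility evenly over $C_i$. It has $\OPT(I)=2$ and $\CAR(I)\leq r_1+r_2$.
\end{proof}

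\section{Discussion}

The proof of Theorem~\ref{thm:main} accounts for each part of the formula for $\rho$. The average utility function supplies a baseline welfare of $1$, which survives the reassignment in expectation. Subtracting this baseline is what turns $m$ into $m-1$ in~\eqref{eq:budget}. The AM--GM step~\eqref{eq:amgm} then leads to the quadratic equation~\eqref{eq:quadratic}. That step is tight for bundles of $2k\rho$ items, which is the block size in Lemma~\ref{lem:lower} when $2\rho$ is an integer.

Lam, Li and Sun ask for the exact utilitarian price with several categories and at least three agents, and we do not settle this question. The random reassignment can be run in each category separately. However, different categories average over different agents, so the combined function $v$ need not be normalized. Controlling $v(M)$ is the first obstacle to extending the argument.

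\end{document}
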